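\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Bz}{\operatorname{Bz}}
\newcommand{\nBz}{\widehat{\operatorname{Bz}}}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert_1}

\begin{document}

\title[A dimension-free Alon-Edelman bound]{A dimension-free Alon-Edelman bound for the Banzhaf index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the players of a simple game other than the first $k$ together hold at most a share $\eps\le\frac12$ of the normalized Banzhaf power. For $\eps<\frac1{k+1}$, Alon and Edelman showed that the power distribution is near to that of a simple game on $k$ players, and Kurz tightened their bound on the $\ell_1$-distance to $(2k+2)\eps$. We remove the dependence on $k$: some simple game on $k$ players, not necessarily weighted, lies within distance $C\eps\log(1/\eps)$, where $C$ is an absolute constant. Among bounds that hold for all $k$, this is optimal up to the value of $C$. We also prove an Alon-Edelman type bound, linear in $k$, for the Shapley-Shubik index of simple games, a case that Kurz left open.
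\end{abstract}

\maketitle

\section{Introduction}
\noindent
A committee that chooses its own voting rule may want to give each member a prescribed share of the influence. Once influence is measured by a power index, this becomes the inverse power index problem: find a game whose power distribution is as near as possible to a given vector. There are exact algorithms \cite{Kurz12,Kurz16}, approximation algorithms \cite{DDFS,DDS}, and hardness results \cite{DP} for this problem. Less is known about which vectors can be approximated at all.

The basic obstruction is due to Alon and Edelman \cite{AE}. Call the first $k$ players of a simple game \emph{major} and the others \emph{minor}, and suppose that the minor players together hold at most a share $\eps<\frac1{k+1}$ of the Banzhaf power. Then the normalized Banzhaf vector is within $\norm{\cdot}$-distance
$$\frac{(2k+1)\eps}{1-(k+1)\eps}+\eps$$
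of that of a game played by the major players alone. Kurz \cite{Kurz16} extended the argument to several other indices. For the Banzhaf index his main theorem gives $(2k+2)\eps$, which is the best bound that we are aware of. Neither result says anything for $k\ge1/\eps$. So they leave open whether minor players of negligible total power can give a large committee a power distribution that is far from all those available without them.

We show that they cannot. Our main result, Theorem~\ref{thm_main}, bounds the distance by
$$3100\cdot\eps\log_2(1/\eps)$$
for all $k$ and all $0<\eps\le\frac12$. By Theorem~\ref{thm_lower}, the order $\eps\log(1/\eps)$ is optimal for a bound that holds for all $k$. We have not optimized the constant, so the gain is asymptotic: it appears when $\eps$ is small and $k$ is large compared to $\log(1/\eps)$. The approximating game is simple but, unlike that of \cite{Kurz16}, it need not inherit weightedness or completeness. As supplements we prove the bound $6k\eps$ for the Shapley-Shubik index of simple games if $\eps<\frac1{6k}$, and the bound $(2k+2)\eps$ for the Public Good and the Deegan-Packel index if $\eps<\frac1{k+1}$. In \cite{Kurz16} the first case is left open and the other two have bounds of order $k^2\eps$.

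Like Alon and Edelman, we average over the votes of the minor players and control the result with the edge-isoperimetric inequality. They then round each averaged outcome to the nearer of $0$ and $1$, which cannot give a bound free of $k$ (Proposition~\ref{prop_rounding_fails}). We instead delegate undecided outcomes, step by step, to randomly chosen major players, and charge the error of each step to a decrease of entropy. The step itself is the bold play of Dubins and Savage \cite{DS}. With additional independent bits in place of the major players it is closely related to the discretization in \cite{BKKKL}, whose connection to entropy is studied in \cite{Keller}. To bound the cost of reusing existing players we employ the level-$1$ and level-$2$ inequalities, which go back to \cite{KKL,Talagrand}. Games in which one of the two outcomes is very unlikely need separate constructions.

Sections~\ref{sec_games} and~\ref{sec_indices} fix the notation. Section~\ref{sec_main} contains the main theorem, the rounding procedure, an application, and the lower bounds. Section~\ref{sec_spread} treats power distributions without large entries and Section~\ref{sec_other} treats the other indices. Open problems follow in Section~\ref{sec_conclusion}. Two computations are deferred to the appendices.

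\section{Binary and fractional voting procedures}
\label{sec_games}
We write $[n]=\{1,\dots,n\}$, $(k,n]=\{k+1,\dots,n\}$, and $\log=\log_2$. A coalition $S\subseteq[n]$ is identified with the vector $x\in\{-1,1\}^n$ that has $x_i=1$ exactly for $i\in S$. For a function on coalitions, $\E$ denotes the mean under the uniform distribution.

\begin{definition}
A \emph{fractional game} on $[n]$ is a function $g:2^{[n]}\to[0,1]$ with $g(S)\le g(T)$ for all $S\subseteq T$. It is a \emph{monotone game} if its values lie in $\{0,1\}$, and a \emph{simple game} if in addition it is not constant. It is \emph{$k$-pure} if it depends on $x_1,\dots,x_k$ only.
\end{definition}

We identify $k$-pure games with games on $[k]$ and pad vectors with zeros where needed. The weighted game $[q;w_1,\dots,w_n]$ has value $1$ at $S$ exactly if $\sum_{i\in S}w_i\ge q$.

\begin{definition}
Let $v$ be a simple game on $[n]$ and $0<k<n$. For $A\subseteq[k]$ the \emph{reduced game} $v_A$ on $(k,n]$ is given by $v_A(B)=v(A\cup B)$. The \emph{$k$-average} of $v$ is the fractional game $g(A)=\E v_A$ on $[k]$. The \emph{$k$-rounding} of $v$ is the monotone game that has value $1$ exactly where $g>\frac12$.
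\end{definition}

For $t\in[0,1]$ let $\psi(t)=\min\{t,1-t\}$, and let $h(t)=t\log\frac1t+(1-t)\log\frac1{1-t}$ be the binary entropy. We measure how undecided a fractional game is by
$$V(g)=\E\,\psi(g)\qquad\text{and}\qquad H(g)=\E\,h(g).$$
Both numbers lie in $[0,1]$ and vanish exactly for monotone games.

\section{Power indices}
\label{sec_indices}
A \emph{power distribution} is a non-negative vector with sum $1$. For a non-negative vector $a\ne0$ we set $\widehat a=a/\norm a$. For two such vectors the triangle inequality gives
\begin{equation}
\label{eq_normalize}
\norm{\widehat a-\widehat b}\le\frac{\norm{a-b}+\big|\norm a-\norm b\big|}{\norm a}\le\frac{2\norm{a-b}}{\norm a}.
\end{equation}

\begin{definition}
The \emph{absolute Banzhaf index} of a fractional game $g$ on $[n]$ is given by
$$\Bz_i(g)=\frac1{2^{n-1}}\sum_{S\subseteq[n]\setminus\{i\}}\big(g(S\cup\{i\})-g(S)\big)=2\,\E[g\,x_i].$$
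We set $I(g)=\norm{\Bz(g)}$. The \emph{normalized Banzhaf index} of a simple game $v$ is $\nBz(v)=\Bz(v)/I(v)$. For a power distribution $\sigma$ we set
$$\Lambda_k(\sigma)=\min\big\{\norm{\nBz(u)-\sigma}\,:\,u\text{ is a $k$-pure simple game}\big\}.$$
\end{definition}

Clearly $\Lambda_k(\sigma)\le2$ and $|\Lambda_k(\sigma)-\Lambda_k(\sigma')|\le\norm{\sigma-\sigma'}$. The normalizations of the two Coleman indices coincide with $\nBz$, see \cite{DubeyShapley}, so that our results on $\nBz$ also apply to them.

\begin{lemma}
\label{lem_normalize}
Let $a\neq0$ be a non-negative vector and $u$ a $k$-pure monotone game with $\norm{\Bz(u)-a}\le\delta\norm a$. Then $\Lambda_k(\widehat a)\le2\delta$.
\end{lemma}
\begin{proof}
This is trivial for $\delta\ge1$. Otherwise $\Bz(u)\ne0$, so that $u$ is simple and (\ref{eq_normalize}) applies.
\end{proof}

The edge-isoperimetric inequality \cite{Harper,Hart} states that at least $|\mathcal F|(n-\log|\mathcal F|)$ edges of the $n$-cube leave a vertex set $\mathcal F$. For a monotone game $u$ exactly $2^{n-1}I(u)$ edges join $u^{-1}(0)$ and $u^{-1}(1)$. With $t=\E u$ we thus have
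\begin{equation}
\label{eq_iso}
I(u)\ge\max\Big\{2t\log\frac1t,\;2(1-t)\log\frac1{1-t}\Big\}\ge h(t).
\end{equation}

\begin{lemma}
\label{lem_average}
Let $g$ be the $k$-average of a simple game $v$ and $\tau=\sum_{i>k}\Bz_i(v)$. Then $\norm{\Bz(g)-\Bz(v)}=\tau$ and $H(g)\le\min\{\tau,1\}$.
\end{lemma}
\begin{proof}
For $i\le k$ we have $\E[gx_i]=\E[vx_i]$, which gives the first claim. Moreover, $\tau$ is the mean of $I(v_A)$ over all $A\subseteq[k]$, and $I(v_A)\ge h(g(A))$ by (\ref{eq_iso}).
\end{proof}

\begin{lemma}
\label{lem_size}
If $v$ is a simple game and $\nBz_i(v)\ge\gamma>0$ for some $i$, then $I(v)\ge2^{-1/\gamma}$.
\end{lemma}
\begin{proof}
Let $\mu=\psi(\E v)\in(0,\frac12]$. From $\E[vx_i]=-\E[(1-v)x_i]$ we get $\Bz_i(v)\le2\mu$, while $I(v)\ge2\mu\log(1/\mu)$ by (\ref{eq_iso}). Hence $\log(1/\mu)\le1/\gamma$ and $I(v)\ge2\mu\ge2^{-1/\gamma}$.
\end{proof}

\section{Dimension-free Alon-Edelman type bounds}
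\label{sec_main}
For comparison we first record the Banzhaf case of the main theorem of \cite{Kurz16}.

\begin{theorem}[Kurz]
\label{thm_kurz}
Let $0<k<n$, let $v$ be a simple game on $[n]$, and let $u$ be its $k$-rounding. Then $\norm{\Bz(u)-\Bz(v)}\le(k+1)\sum_{i>k}\Bz_i(v)$. If $\sum_{i>k}\nBz_i(v)\le\eps<\frac1{k+1}$, then $u$ is simple and $\norm{\nBz(u)-\nBz(v)}\le(2k+2)\eps$.
\end{theorem}

We remove $k$ from both bounds. For $0<t\le1$ put
$$\ell(t)=\log(8/t)\ge3\qquad\text{and}\qquad\Phi(t)=36\,t\,\ell(t),$$
and put $\Phi(0)=0$. The function $\Phi$ is continuous, concave, and increasing on $[0,1]$, with $\Phi(1)=108$ and
\begin{equation}
\label{eq_slope}
\Phi'(t)=36\,(\ell(t)-\log e)\ge18\,\ell(t).
\end{equation}

\begin{theorem}
\label{thm_main}
Let $0<k<n$ be integers and $v$ a simple game on $[n]$.
\begin{enumerate}
\item[(1)] Let $\tau=\sum_{i>k}\Bz_i(v)$. There is a $k$-pure monotone game $u$, possibly constant, with
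$$\norm{\Bz(u)-\Bz(v)}\le\tau+\Phi(\min\{\tau,1\}).$$
For $0<\tau\le1$ this is at most $37\,\tau\log(8/\tau)$.
\item[(2)] Let $0<\eps\le\frac12$ and $\sum_{i>k}\nBz_i(v)\le\eps$. There is a $k$-pure simple game $u$ with
$$\norm{\nBz(u)-\nBz(v)}\le3100\,\eps\log(1/\eps).$$
If $k>\eps^{-5}$, then the factor $\log(1/\eps)$ can be omitted.
\end{enumerate}
\end{theorem}

We deduce the theorem from three lemmas. The first two are proved in Subsection~\ref{subsec_delegation} and the third in Section~\ref{sec_spread}.

\begin{lemma}
\label{lem_round}
For each fractional game $g$ on $[k]$ there is a monotone game $u$ on $[k]$ with
$$\norm{\Bz(u)-\Bz(g)}\le\Phi(H(g))\le108.$$
\end{lemma}

\begin{lemma}
\label{lem_many}
Under the assumptions of Theorem~\ref{thm_main}(2), let $m$ be an integer with $1\le m\le\eps k$. Then there is a $k$-pure monotone game $u$ with $\norm{\Bz(u)-\Bz(v)}\le6\eps I(v)+\Phi(2^{-m})$.
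\end{lemma}

\begin{lemma}
\label{lem_spread}
Let $\sigma$ be a power distribution on $[k]$ and $\Delta=\max_i\sigma_i$.
\begin{enumerate}
\item[(1)] We have $\Lambda_k(\sigma)\le224\,\Delta^{1/3}$.
\item[(2)] If $s,M$ are positive integers and $\Delta\le\frac1{2s}$, then $\Lambda_k(\sigma)\le2M(3/4)^s+2\sqrt{k/M}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
For (1) we apply Lemma~\ref{lem_round} to the $k$-average of $v$ and use Lemma~\ref{lem_average}.

For (2) we abbreviate $L=\log(1/\eps)\ge1$, $I=I(v)$, and $\Lambda=\Lambda_k(\nBz(v))$. If $\eps\ge2^{-10}$, then $\Lambda\le2\le3100\eps$. So we assume $\eps<2^{-10}$, i.e.\ $L>10$. Let $\sigma$ be the normalization of $(\Bz_1(v),\dots,\Bz_k(v))$, $\Delta=\max_i\sigma_i$, and $s=\lceil20L\rceil$. We have $\norm{\nBz(v)-\sigma}\le2\eps$ and $\max_i\nBz_i(v)\ge(1-\eps)\Delta$. Together with Lemma~\ref{lem_size} this gives
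\begin{equation}
\label{eq_two}
\Lambda\le\Lambda_k(\sigma)+2\eps\qquad\text{and}\qquad\log\frac1I\le\frac1{(1-\eps)\Delta}.
\end{equation}

\emph{Case 1: $k\le\eps^{-5}$ and $\Delta>\frac1{2s}$.} By (\ref{eq_two}) we have $\log(1/I)\le(40L+2)/(1-\eps)\le41L$. So $t=\min\{\eps I,1\}$ satisfies $\ell(t)\le3+42L\le43L$. Since $\tau\le\eps I$, part~(1) yields a $k$-pure monotone game $u$ with
$$\norm{\Bz(u)-\Bz(v)}\le\eps I+\Phi(t)\le(1+1548L)\,\eps I.$$
Lemma~\ref{lem_normalize} gives $\Lambda\le3100\,\eps L$.

\emph{Case 2: $k\le\eps^{-5}$ and $\Delta\le\frac1{2s}$.} From $(3/4)^{20}<2^{-8}$ we get $(3/4)^s\le\eps^8$. Lemma~\ref{lem_spread}(2) with $M=\lceil\eps^{-7}\rceil\le2\eps^{-7}$ gives $\Lambda_k(\sigma)\le4\eps+2\eps$, so that $\Lambda\le8\eps$.

\emph{Case 3: $k>\eps^{-5}$ and $\Delta\le\eps^3$.} Lemma~\ref{lem_spread}(1) and (\ref{eq_two}) give $\Lambda\le226\,\eps$.

\emph{Case 4: $k>\eps^{-5}$ and $\Delta>\eps^3$.} By (\ref{eq_two}) we have $\log\frac1{\eps I}\le L+2\eps^{-3}\le3\eps^{-3}$. The integer $m=\lfloor\eps^{-4}\rfloor$ satisfies $1000\,\eps^{-3}\le m\le\eps k$, so that
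$$\Phi(2^{-m})=36(m+3)2^{-m}\le2^{-m/2}\le\eps I.$$
Lemmas~\ref{lem_many} and~\ref{lem_normalize} give $\Lambda\le14\,\eps$.
\end{proof}

\subsection{Rounding by delegation}
\label{subsec_delegation}

\begin{definition}
Let $g$ be a fractional game on $[k]$ and $j\in[k]$. The \emph{delegation} of $g$ to player~$j$ is the function $D_jg=g+x_j\,\psi(g)$.
\end{definition}

Thus the vote of player $j$ moves the acceptance probability up or down by its distance to the nearer of $0$ and $1$. Note that $g$ may already depend on $x_j$.

\begin{lemma}
\label{lem_delegation}
The function $D_jg$ is a fractional game, and for all $i\in[k]$ we have
\begin{equation}
\label{eq_change}
\Bz_i(D_jg)-\Bz_i(g)=2\,\E[\psi(g)\,x_ix_j].
\end{equation}
Let $b=\frac12h(2\psi(g))$, and let $\chi=1$ where $g\le\frac12$ and $\chi=-1$ elsewhere. Then, pointwise,
\begin{equation}
\label{eq_entropy}
h(D_jg)=(1+\chi x_j)\,b\qquad\text{and}\qquad0\le b\le h(g)-\psi(g).
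\end{equation}
\end{lemma}
\begin{proof}
The map $(t,\xi)\mapsto t+\xi\psi(t)$ sends $[0,1]\times\{-1,1\}$ to $[0,1]$ and is non-decreasing in both arguments. So $D_jg$ is a fractional game, and (\ref{eq_change}) holds by linearity. If $x_j=-\chi$, then $D_jg\in\{0,1\}$. If $x_j=\chi$, then $D_jg$ equals $2\psi(g)$ or $1-2\psi(g)$. This proves the identity in (\ref{eq_entropy}). The function $\varphi(t)=(1-t)\log\frac1{1-t}$ is concave with $\varphi(0)=0$. Hence for $0<t\le\frac12$ we have
$$\tfrac12h(2t)=t\log\tfrac1t-t+\tfrac12\varphi(2t)\le t\log\tfrac1t-t+\varphi(t)=h(t)-t,$$
and both sides vanish for $t=0$. It remains to insert $t=\psi(g)$ and to use $h(\psi(g))=h(g)$.
\end{proof}

We need the level-$1$ and level-$2$ inequalities in the following form. Their standard derivation is given in Appendix~\ref{app_level} in order to fix the constants.

\begin{lemma}
\label{lem_level}
Let $a:\{-1,1\}^k\to[0,1]$ have mean $\alpha>0$ and let $c_1,\dots,c_k\in\{-1,1\}$. Then
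$$\E\Big[a\cdot\Big|\sum_{i=1}^kc_ix_i\Big|\Big]\le2\alpha\sqrt{k\,\ell(\alpha)}\qquad\text{and}\qquad\sum_{i,j=1}^k\big|\E[a\,x_ix_j]\big|\le3k\,\alpha\,\ell(\alpha).$$
\end{lemma}

The second inequality makes the average cost of a delegation independent of $k$. A delegation may nevertheless fail to decrease the entropy, because $x_j$ can be correlated with $\chi b$. The next proof shows that in this case rounding to the nearer of $0$ and $1$ is cheap.

\begin{proof}[Proof of Lemma~\ref{lem_round}]
The fractional games on $[k]$ form a compact set. Let $f$ minimize the continuous function
$$\norm{\Bz(f)-\Bz(g)}+\Phi(H(f))$$
on this set. The minimum is at most $\Phi(H(g))$, so it suffices to show that $f$ is a monotone game. Suppose not. Then $H=H(f)$ and $V=V(f)$ are positive, and we abbreviate $\ell=\ell(H)$. We will find a fractional game $f'$ with
\begin{equation}
\label{eq_descent}
\norm{\Bz(f')-\Bz(f)}+\Phi(H(f'))<\Phi(H)=36H\ell,
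\end{equation}
which contradicts the choice of $f$ by the triangle inequality.

For $0<t\le1$ we have $h(t)\le t\log(e/t)\le2\sqrt t$. So Jensen's inequality gives $H=\E\,h(\psi(f))\le2\sqrt V$, and therefore $\ell(V)\le\log(32/H^2)\le2\ell$.

First assume $V\sqrt k\le6H\sqrt\ell$. Let $f'$ be the monotone game with value $1$ exactly where $f>\frac12$. Then $H(f')=0$ and $|f'-f|=\psi(f)$. For suitable signs $c_i$, Lemma~\ref{lem_level} with $a=\psi(f)$ gives
$$\norm{\Bz(f')-\Bz(f)}=2\,\E\Big[(f'-f)\sum_{i=1}^kc_ix_i\Big]\le4V\sqrt{2k\ell}\le24\sqrt2\,H\ell<36H\ell.$$
This is (\ref{eq_descent}).

Now assume $V\sqrt k>6H\sqrt\ell$. By (\ref{eq_change}) and Lemma~\ref{lem_level} with $a=\psi(f)$,
\begin{equation}
\label{eq_cost}
\frac1k\sum_{j=1}^k\norm{\Bz(D_jf)-\Bz(f)}\le6V\ell(V)\le12V\ell.
\end{equation}
By (\ref{eq_entropy}), in which $b$ and $\chi$ do not depend on the choice of $j$, and Lemma~\ref{lem_level} with $a=h(f)$,
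$$\frac1k\sum_{j=1}^kH(D_jf)\le H-V+\frac1k\,\E\Big[h(f)\Big|\sum_{j=1}^kx_j\Big|\Big]\le H-V+2H\sqrt{\ell/k}<H-\frac23V.$$
The concave function $\Phi$ lies below its tangent at $H$, whose slope is at least $18\ell$ by (\ref{eq_slope}). Hence
\begin{equation}
\label{eq_gain}
\frac1k\sum_{j=1}^k\Phi(H(D_jf))<\Phi(H)-12V\ell.
\end{equation}
Adding (\ref{eq_cost}) and (\ref{eq_gain}) shows that $f'=D_jf$ satisfies (\ref{eq_descent}) for some $j$.
\end{proof}

If there are very many major players, we can afford to strip the weakest of them of their power and to use them as independent coins.

\begin{proof}[Proof of Lemma~\ref{lem_many}]
Let $I=I(v)$ and renumber the major players such that $\Bz_1(v)\ge\dots\ge\Bz_k(v)$. Then $\sum_{i>k-m}\Bz_i(v)\le\frac mkI+\eps I\le2\eps I$. Let $g_0$ be the $(k-m)$-average of $v$, regarded as a fractional game on $[k]$. By Lemma~\ref{lem_average}, both $\norm{\Bz(g_0)-\Bz(v)}$ and $H(g_0)$ are at most $2\eps I$.

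For $r=1,\dots,m$ we set $g_r=D_jg_{r-1}$ with $j=k-m+r$. Since $g_{r-1}$ does not depend on $x_j$, the right hand side of (\ref{eq_change}) vanishes for $i\neq j$, and $\E[\chi x_jb]=0$ in (\ref{eq_entropy}). Thus
$$\norm{\Bz(g_r)-\Bz(g_{r-1})}=2V(g_{r-1})\le2\big(H(g_{r-1})-H(g_r)\big).$$
Summing over $r$ gives $\norm{\Bz(g_m)-\Bz(g_0)}\le2H(g_0)\le4\eps I$.

Moreover, $0<g_r<1$ is possible only where $0<g_{r-1}<1$ and $x_j=\chi$. So each step at least halves the proportion of coalitions with a value outside $\{0,1\}$, and $H(g_m)\le2^{-m}$. Applying Lemma~\ref{lem_round} to $g_m$ completes the proof.
\end{proof}

\subsection{An application}
One may try to approximate a desired power distribution on $k$ players by admitting additional players whose desired power is zero. Theorem~\ref{thm_kurz} limits the possible gain to a factor of order $k$. In fact it is at most logarithmic in the attained error.

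\begin{corollary}
Let $\sigma$ be a power distribution on $[k]$ and $0<d\le1$. If some simple game $v$ on $n>k$ players satisfies $\norm{\nBz(v)-\sigma}\le d$, then $\Lambda_k(\sigma)\le1551\,d\log(2/d)$.
\end{corollary}
\begin{proof}
Both vectors have sum $1$ and $\sigma$ vanishes on $(k,n]$, so that $\sum_{i>k}\nBz_i(v)\le d/2$. Theorem~\ref{thm_main}(2) with $\eps=d/2$ gives $\Lambda_k(\sigma)\le d+1550\,d\log(2/d)$.
\end{proof}

\subsection{Two families of games and negative results}
The first family is taken from \cite{Kurz18}. Theorem~2 of that paper states that each simple game $u$ on $k\ge2$ players satisfies
\begin{equation}
\label{eq_gap}
\nBz_1(u)=1\qquad\text{or}\qquad1-\nBz_1(u)\ge\frac{k-1}{2^{k-1}+k-2}.
\end{equation}
One additional player suffices to place the power of player~$1$ near the middle of this gap.

\begin{theorem}
\label{thm_lower}
For $k\ge4$ let $v_k=[k;k,1,\dots,1]$ on $k+1$ players. Its last player has absolute Banzhaf power $\tau_k=2^{-k}$ and normalized Banzhaf power $\eps_k=1/(2^k+k-1)$.
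\begin{enumerate}
\item[(1)] Each $k$-pure monotone game $u$ satisfies $\norm{\Bz(u)-\Bz(v_k)}\ge(k+1)\tau_k=\tau_k\log(2/\tau_k)$.
\item[(2)] We have $\Lambda_k(\nBz(v_k))\ge(2k-6)\eps_k$.
\item[(3)] For each $0<\eps\le\frac1{16}$ there is a $k\geq 4$ with $\eps_k\le\eps$ and $\Lambda_k(\nBz(v_k))\ge\eps\,(\log(1/\eps)-4)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Counting swings gives $\Bz(v_k)=2^{-k}(2^k-1,1,\dots,1)$. All $k+1$ entries are odd multiples of $2^{-k}$, while those of a $k$-pure monotone game are even multiples. This proves (1).

We have $1-\nBz_1(v_k)=k\eps_k$. The fraction in (\ref{eq_gap}) is at least $(2k-3)\eps_k$, since this inequality rearranges to $2^k\ge2k^2-10k+10$. So $|\nBz_1(u)-\nBz_1(v_k)|\ge(k-3)\eps_k$ for each $k$-pure simple game $u$. The distance of two power distributions is at least twice their difference in any coordinate, which proves (2).

For (3) let $k\ge4$ be minimal with $\eps_k\le\eps$, and put $\eps_3=\frac1{10}$. Then $\eps_k\ge\eps_{k-1}/2>\eps/2$. From $2^{k+1}\ge1/\eps_k\ge1/\eps$ we get $k-3\ge\log(1/\eps)-4$, and (2) gives the claim.
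\end{proof}

So the logarithms in Theorem~\ref{thm_main} cannot be removed in general. We also see that, among bounds linear in $\eps$, the coefficient $2k+2$ of Theorem~\ref{thm_kurz} can be lowered by at most $8$. The second family shows that $k$-rounding had to be replaced.

\begin{proposition}
\label{prop_rounding_fails}
There is a sequence of simple games $v$ on $k+1$ players, $k\to\infty$, with $k$-roundings $u$ such that $\nBz_{k+1}(v)\to0$ and $\norm{\nBz(u)-\nBz(v)}\to\frac12$.
\end{proposition}
\begin{proof}
Let $k=2r$ with $r$ odd, and let $u_1$ and $u_2$ be the simple majority games on $[r]$ and $(r,k]$. In these games each player has absolute Banzhaf power $\beta=2^{1-r}\binom{r-1}{(r-1)/2}$, and $r\beta\to\infty$. Let $v=u_1\cdot\max\{u_2,(1+x_{k+1})/2\}$. Then $\Bz_i(v)$ equals $3\beta/4$ on $[r]$, $\beta/4$ on $(r,k]$, and $1/4$ for $i=k+1$. The $k$-rounding is $u=u_1u_2$, in which all $k$ major players have the same power.
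\end{proof}

\section{Power distributions without large entries}
\label{sec_spread}
It remains to prove Lemma~\ref{lem_spread}. For the first part we round a truncated linear function. Such functions also serve as intermediate objects in \cite{DDFS}.

\begin{proof}[Proof of Lemma~\ref{lem_spread}(1)]
We may assume $\Delta\le\frac18$, as the bound exceeds $2$ otherwise. Let $\lambda=\Delta^{-1/3}$ and let $g$ be the function $\frac12\big(1+\lambda\sum_j\sigma_jx_j\big)$ truncated to $[0,1]$. Switching $x_i$ from $-1$ to $1$ increases $g$ by at most $\lambda\sigma_i$. Since $\lambda\sigma_i\le\frac14$, the increase is exactly $\lambda\sigma_i$ if $|\lambda\sum_{j\ne i}\sigma_jx_j|\le\frac12$. By Chebyshev's inequality this condition fails with probability at most $4\lambda^2\sum_j\sigma_j^2\le4\lambda^2\Delta$. Hence $\norm{\Bz(g)-\lambda\sigma}\le4\lambda^3\Delta=4$. Lemma~\ref{lem_round} yields a monotone game $u$ on $[k]$ with $\norm{\Bz(u)-\lambda\sigma}\le112$, and Lemma~\ref{lem_normalize} gives $\Lambda_k(\sigma)\le224/\lambda$.
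\end{proof}

For the second part we draw the minimal winning coalitions at random, in the spirit of the random monotone functions of \cite{Talagrand}. A construction with disjoint coalitions, which meets prescribed upper bounds on the influences, appears in \cite{Klein}. We use the following property of pivotal sampling \cite{DT,Srinivasan}. If $p_1,\dots,p_k\in[0,1]$ have an integer sum $s$, then there is a random $s$-element set $S\subseteq[k]$ with
\begin{equation}
\label{eq_pivotal}
\Pr[i\in S]=p_i\ \text{ for all }i\in[k]\qquad\text{and}\qquad\Pr[A\subseteq S]\le\prod_{i\in A}p_i\ \text{ for all }A\subseteq[k].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem_spread}(2)]
Let $S_1,\dots,S_M$ be independent random sets as in (\ref{eq_pivotal}) with $p_i=s\sigma_i\le\frac12$. Let $u$ be the simple game in which a coalition wins if it contains some $S_t$, and let $d_i$ be the number of indices $t$ with $i\in S_t$.

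First fix the sets. Then $\Bz_i(u)$ is the probability that a uniformly random coalition $X$ containing $i$ wins while $X\setminus\{i\}$ loses. This requires $i\in S_t\subseteq X$ for some $t$, so that $\Bz_i(u)\le2^{1-s}d_i$. Conversely, it suffices that $i\in S_t\subseteq X$ and $S_r\not\subseteq X$ for all $r\ne t$. These events are disjoint for different $t$, and for $i\in S_t$ such an event has probability at least $2^{1-s}\big(1-\sum_{r\ne t}2^{-|S_r\setminus S_t|}\big)$. Summing over $i$ gives
$$\norm{2^{s-1}\Bz(u)-d}\le s\sum_{t=1}^M\sum_{r\ne t}2^{-|S_r\setminus S_t|}.$$

Now we take expectations over the sets. For $r\neq t$ and given $S_t$, the expectation of $2^{-|S_r\setminus S_t|}=2^{-s}\,2^{|S_r\cap S_t|}$ is
$$2^{-s}\sum_{A\subseteq S_t}\Pr[A\subseteq S_r]\le2^{-s}\prod_{i\in S_t}(1+p_i)\le(3/4)^s.$$
Each $d_i$ is binomially distributed with mean $Ms\sigma_i$. So the expectation of $\norm{d-Ms\sigma}$ is at most $\sum_i\sqrt{Ms\sigma_i}\le\sqrt{Msk}$. Hence some choice of the sets satisfies
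$$\norm{2^{s-1}\Bz(u)-Ms\sigma}\le Ms\Big(M(3/4)^s+\sqrt{k/M}\Big),$$
and we apply Lemma~\ref{lem_normalize} with $a=2^{1-s}Ms\sigma$.
\end{proof}

\section{Linear bounds for further power indices}
\label{sec_other}
The results of this section are independent of Theorem~\ref{thm_main}, and their bounds do depend on $k$. They also come from replacing $k$-rounding. The \emph{Shapley-Shubik index} of a monotone game on $[n]$ is given by
$$\SSI_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\big(v(S\cup\{i\})-v(S)\big).$$
It is a power distribution if $v$ is simple. In \cite{Kurz16} numerical experiments are reported that suggest an Alon-Edelman type result for this index. We prove one in Appendix~\ref{app_ssi}. The idea is to round each reduced game $v_A$ as if the minor players approved with probability $|A|/k$ instead of $\frac12$.

\begin{theorem}
\label{thm_ssi}
Let $0<k<n$ and let $v$ be a simple game on $[n]$ with $\sum_{i>k}\SSI_i(v)\le\eps<\frac1{6k}$. Then there is a $k$-pure simple game $u$ with $\norm{\SSI(u)-\SSI(v)}\le6k\eps$.
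\end{theorem}

Under the absolute \emph{Public Good index} each minimal winning coalition $S$ contributes $1$ to each of its members. Under the absolute \emph{Deegan-Packel index} it contributes $1/|S|$. For these two indices it suffices to let all minor players vote no.

\begin{proposition}
Let $P$ be one of these two indices, $0<k<n$, and $v$ a simple game on $[n]$ with $\sum_{i>k}\widehat P_i(v)\le\eps<\frac1{k+1}$. Then $u(S)=v(S\cap[k])$ is a $k$-pure simple game with $\norm{\widehat P(u)-\widehat P(v)}\le(2k+2)\eps$.
\end{proposition}
\begin{proof}
The minimal winning coalitions of $u$ are those of $v$ that lie in $[k]$. Any other minimal winning coalition of $v$ contains a minor player, so it contributes at most $k$ times as much to the major players as to the minor ones. Thus $\norm{P(u)-P(v)}\le(k+1)\eps\norm{P(v)}$. In particular $P(u)\ne0$, so that $u$ is simple and (\ref{eq_normalize}) applies.
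\end{proof}

\section{Conclusion and future work}
\label{sec_conclusion}
For the normalized Banzhaf index on simple games, dispensing with players of total power at most $\eps$ costs $\Theta(\eps\log(1/\eps))$ as $\eps\to0$, in the worst case over all $k$ and $n$. The constants in the upper and the lower bound are far apart, and narrowing this gap would matter for committees of realistic size.

The examples of Theorem~\ref{thm_lower} are weighted, but our constructions do not preserve weightedness. We do not know whether Theorem~\ref{thm_main} remains true if both $v$ and $u$ are required to be weighted. We also leave open whether the indices of Section~\ref{sec_other} admit bounds free of $k$.

\appendix

\section{Details for the level inequalities}
\label{app_level}
Bonami's inequality, see \cite{Bonami} and \cite[Theorem 9.21]{OD}, states that $(\E|Q|^q)^{1/q}\le(q-1)^{d/2}(\E Q^2)^{1/2}$ for each polynomial $Q$ of degree at most $d$ on $\{-1,1\}^k$ and each real $q\ge2$.

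\begin{proof}[Proof of Lemma~\ref{lem_level}]
Let $q=\ell(\alpha)\ge3$, so that $\alpha^{-1/q}\le2$. Since $0\le a\le1$, the inequalities of H\"older and Bonami give
$$\E[a|Q|]\le\alpha^{1-1/q}(\E|Q|^q)^{1/q}\le2\alpha(q-1)^{d/2}(\E Q^2)^{1/2}.$$
The first claim is the case $Q=\sum_ic_ix_i$, where $\E Q^2=k$. For the second we take $Q=2\sum_{i<j}c_{ij}x_ix_j$, where $c_{ij}\in\{-1,1\}$ is a sign of $\E[ax_ix_j]$. Then $\E Q^2\le2k^2$ and
$$\sum_{i,j=1}^k\big|\E[ax_ix_j]\big|=k\alpha+\E[aQ]\le k\alpha\big(1+2\sqrt2\,(q-1)\big)\le3k\alpha q.$$
\end{proof}

\section{Details for the Shapley-Shubik index}
\label{app_ssi}
For a monotone game let $F(p_1,\dots,p_n)$ be the acceptance probability if the players approve independently with probabilities $p_i$, and let $G(p)=F(p,\dots,p)$. Owen's formula \cite{Owen} states that $\SSI_i=\int_0^1(\partial_iF)(p,\dots,p)\,dp$. The Poincar\'e inequality and the Margulis-Russo formula, see \cite[Chapter 8]{OD}, give
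\begin{equation}
\label{eq_poincare}
G(p)\big(1-G(p)\big)\le p(1-p)\,G'(p).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_ssi}]
For $A\subseteq[k]$ with $a=|A|$, let $G_A$ be the function $G$ of the reduced game $v_A$, and let
$$w_A(p)=p^a(1-p)^{k-a},\qquad\rho_A(p)=\Big(\frac ap+\frac{k-a}{1-p}\Big)w_A(p).$$
We set $u(A)=1$ if $G_A(a/k)>\frac12$ and $u(A)=0$ otherwise. As $G_A(p)$ is non-decreasing in $A$ and in $p$, this is a monotone game on $[k]$. Owen's formula gives
$$\sum_{i>k}\SSI_i(v)=\sum_{A}\int_0^1w_AG_A'\,dp,\qquad\sum_{i\le k}|\SSI_i(u)-\SSI_i(v)|\le\sum_{A}\int_0^1|u(A)-G_A|\,\rho_A\,dp.$$
We claim that each $A$ satisfies
\begin{equation}
\label{eq_ssi}
\int_0^1|u(A)-G_A|\,\rho_A\,dp\le(6k-2)\int_0^1w_AG_A'\,dp.
\end{equation}
This implies $\norm{\SSI(u)-\SSI(v)}\le6k\eps<1$. Then $\SSI(u)\neq0$, so that $u$ is simple and the theorem follows.

To prove (\ref{eq_ssi}) we drop the index $A$. If $v_A$ is constant, both sides vanish. Otherwise $G$ increases strictly from $0$ to $1$, and $G(\theta)=\frac12$ for a unique $\theta\in(0,1)$. We have $\theta\le a/k$ if $u(A)=1$, and $\theta\ge a/k$ if $u(A)=0$. Substituting $1-p$ for $p$, $k-a$ for $a$, and $1-G(1-p)$ for $G(p)$ turns the second situation into the first. So we assume $u(A)=1$ and $\theta\le a/k$, which forces $a\ge1$.

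Let $R(t)=\int_0^t\rho\,dp$. The function $1-G$ equals $\psi(G)$ on $[\theta,1]$ and $\psi(G)+1-2G$ on $[0,\theta]$. Integration by parts therefore gives
$$\int_0^1(1-G)\rho\,dp=\int_0^1\psi(G)\rho\,dp+2\int_0^\theta R\,G'\,dp.$$
By (\ref{eq_poincare}) we have $\psi(G)\le2G(1-G)\le2p(1-p)G'$. Since $p(1-p)\rho\le kw$, the first term is at most $2k\int_0^1wG'\,dp$.

For the second term we show $R(t)\le(2k-1)w(t)$ for $t\le\theta$. We have $w(0)=0$ and $\rho=w'+2\frac{k-a}{1-p}\,w$. For $a=k$ this gives $R=w$. For $a<k$ we use that $w$ is increasing and $\frac{k-a}{1-p}\le k$ on $[0,a/k]$, so that
$$R(t)\le(1+2kt)\,w(t)\le(1+2a)\,w(t)\le(2k-1)\,w(t).$$
Hence the second term is at most $(4k-2)\int_0^1wG'\,dp$, and (\ref{eq_ssi}) follows.
\end{proof}

\end{document}
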